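\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Minimizing the Exact Moments of AoI for Active and Passive Users in Two-State Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Age of Information (AoI) in a random access network with $C$ clusters of $N\ge2$ active users. The active users transmit according to independent copies of a two-state Markov chain, and passive users can listen only when all of them are silent. Fan, Zhong, Hou and Kam showed that, if $N>C+4$, a second-order approximation of the weighted AoI moments is minimized by a chain that goes idle after every transmission. We prove this for the exact moments, of every positive integer order and with any weights, whenever $N\ge4$ and for every $C$. In fact, for $N\ge4$, every ergodic two-state chain can be replaced by a chain of this kind that is at least as good for both types of users, under all nondecreasing convex age penalties at once. The threshold is sharp. For $N=2$ and $N=3$, no such chain minimizes any positive integer moment of the AoI of the active users.
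\end{abstract}

\section{Introduction}

Age of Information (AoI) measures how fresh a receiver's data is \cite{kaul}. When users share a collision channel and receive no acknowledgments, the simplest access rule is slotted ALOHA, whose AoI was analyzed in \cite{yates}. A user can do better by remembering whether it has just transmitted. Its behavior is then a Markov chain with two states, TX and Idle.

Fan, Zhong, Hou and Kam \cite{fan23} studied such chains in a network with $C$ clusters of $N$ active users, together with passive users that need a silent channel. They asked which chain minimizes a weighted sum of the $z$-th moments of AoI of the two types of users. Their main theorem states that, when $N>C+4$, it is optimal to go idle after every transmission and to transmit in at most a fraction $1/N$ of the slots.

That result leaves two questions open. First, its proof follows the second-order framework of \cite{guo} and replaces the time between successes by an inverse Gaussian variable. The objective is therefore only approximated when $z\ge2$. The extended version \cite{fan24} states the theorem explicitly for the approximation, again for $N>C+4$, and examines the true moments by simulation. Second, the condition $N>C+4$ excludes both small clusters and networks with many clusters, and it was not known whether any such condition is needed.

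Recent work has turned to other protocols. Chen \textit{et al.} \cite{chen} approximate the mean AoI of carrier-sensing protocols by mean-field and return-time arguments. Zhu \textit{et al.} \cite{zhu} give an exact formula for the mean AoI under general backoff rules without feedback, and optimize it as $N\to\infty$. Their results, like the Wait-and-Go rule of \cite{fan24}, show that additional states can lower the AoI. To our knowledge, neither of the two questions above has been settled.

This paper answers both within the two-state model of \cite{fan23}. For $N\ge4$ and every $C$, going idle after each transmission is optimal for the exact moments. The same strategies dominate all others for every nondecreasing convex penalty. In the range $N>C+4$ of \cite{fan23,fan24}, they do so for every nondecreasing penalty, including age violation probabilities. For $N=2$ and $N=3$ the conclusion fails, for every $z$, when all the weight is on the active users.

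We take from \cite{fan23,fan24} the return probabilities of the joint chain, and the plan of first excluding positive correlation and then high transmission rates. We combine these with standard renewal theory \cite{feller} and a factorization of the AoI distribution. The factorization obtains the signs of power series coefficients from convexity, in the spirit of Kaluza \cite{kaluza}. To remove the dependence on $C$, we lower the transmission rate and the correlation together.

Section~\ref{sec:system} describes the model, and Section~\ref{sec:model} derives the AoI distribution. Section~\ref{sec:opt} proves the main theorem. Section~\ref{sec:small} shows that the threshold is sharp, and Section~\ref{sec:conc} concludes. The longer estimates are in the Appendix.

\section{System Setting}\label{sec:system}

Time is slotted. There are $C\ge1$ clusters, each with $N\ge2$ active users. An active user has a \emph{success} in a slot if it is the only transmitter in its cluster. A passive user has a success if none of the $CN$ active users transmits. The AoI of a user equals $1$ in a slot with a success and otherwise grows by $1$.

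The active users follow independent stationary copies of one Markov chain and transmit exactly when in state TX. The chain moves from Idle to TX with probability $r$, and from TX to Idle with probability $s$. Let $AoI_a$ and $AoI_p$ be the steady-state ages of an active and a passive user. Given an integer $z\ge1$ and $w\in[0,1]$, the problem of \cite{fan23} is
\begin{equation}
\min_{r,s\in[0,1]} F(r,s):=wE[AoI_a^z]+(1-w)E[AoI_p^z].
\end{equation}
A term with weight zero is omitted.

We call a strategy $(r,s)$ \emph{ergodic} if $r,s>0$ and $r+s<2$. Under any other strategy, a given active user has positive probability of never succeeding, so $F=\infty$ when $w>0$. For an ergodic strategy, put
\[
n:=N-1,\qquad M:=CN,\qquad \lambda:=\frac r{r+s},\qquad \rho:=\frac rs=\frac{\lambda}{1-\lambda},\qquad \theta:=1-r-s .
\]
Ergodic strategies correspond to the pairs with $\rho>0$, $|\theta|<1$ and $\theta\ge-\min\{\rho,1/\rho\}$. When $\theta\le0$ we write $t:=-\theta$. Then $s=1$ is equivalent to $t=\rho$, and $\lambda\le1/N$ is equivalent to $\rho\le1/n$.

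We compare ages in two standard orders. We write $X\le_{\rm st}X'$ if $E[f(X)]\le E[f(X')]$ for all nondecreasing $f$, and $X\le_{\rm icx}X'$ if this holds for all nondecreasing convex $f$. For variables with positive integer values, it suffices to test $f(x)=\mathbf 1\{x>k\}$ in the first case and $f(x)=(x-k)^+$ in the second, for integers $k\ge1$. Indeed, every admissible $f$ is a constant plus a nonnegative combination of these.

\section{The Exact Model for AoI}\label{sec:model}

Both types of users can be treated together. Define
\[
\phi(y):=\begin{cases}(1+y/\rho)(1+\rho y)^n&\text{for an active user},\\ (1+\rho y)^M&\text{for a passive user},\end{cases}
\]
and write $\phi(y)=1+\sum_{l\ge1}\phi_ly^l$. With the convention $\theta^0=1$, let
\begin{equation}\label{eq:W}
W(x):=\sum_{k\ge0}\big(\phi(\theta^k)-1\big)x^k=\sum_{l\ge1}\frac{\phi_l}{1-\theta^lx}.
\end{equation}
Let $B:=AoI-1$ be the time since the user's last success.

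\begin{theorem}\label{thm:gf}
For every ergodic strategy,
\[
G(x):=E[x^B]=\frac1{1+(1-x)W(x)},\qquad E[B]=W(1).
\]
\end{theorem}
\begin{proof}
A success is a visit of the joint chain of the relevant users to one fixed state. The successes therefore form a stationary renewal process, with rate $m=1/\phi(1)$. A single chain started in TX is in TX after $k$ slots with probability $\lambda(1+\theta^k/\rho)$. The corresponding probability for Idle is $(1-\lambda)(1+\rho\theta^k)$. Hence, as in \cite{fan23}, a success is followed by a success $k$ slots later with probability $u_k=m\phi(\theta^k)$, and
\[
U(x):=\sum_{k\ge0}u_kx^k=m\Big(\frac1{1-x}+W(x)\Big).
\]
Let $\ell$ be the time between consecutive successes. Then $P(B=k)=mP(\ell>k)$. Conditioning on the last success up to slot $k$ gives $\sum_{j=0}^ku_jP(\ell>k-j)=1$. Thus $G(x)U(x)=m/(1-x)$, which is the first claim. Differentiation at $x=1$ gives the second.
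\end{proof}

The mean $1+W(1)$ agrees with the second-order formula of \cite{fan23}, so for $z=1$ the exact and approximate objectives coincide.

When $\theta<0$, the coefficients of $W$ alternate in sign, which obstructs direct comparisons. The following factorization lets us avoid this.

\begin{theorem}\label{thm:factor}
Consider an ergodic strategy with $\theta=-t\le0$, and let $q:=(1+t)m$. Then $q<1$ and
\[
G(x)=\frac{1+tx}{1+t}K(x),\qquad K(x):=\frac{q}{1-\sum_{j\ge1}a_jx^j},
\]
where $a_j\ge0$, $\sum_ja_j=1-q$ and $a_1=1-t-u_1$. In particular, $K$ is a probability generating function. For an active user, $a_1\ge1-r\ge1-\rho$.
\end{theorem}
\begin{proof}
An active user has $m\le1/4$, and a passive user has $q\le(1+\rho)^{1-M}$. So $q<1$. Define the $a_j$ by $1-\sum_ja_jx^j=(1-x)(1+tx)U(x)$. This gives the formula for $G$, and letting $x\uparrow1$ gives $\sum_ja_j=1-q$. Comparing coefficients,
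\[
a_1=1-t-u_1,\qquad a_j=(1-t)u_{j-1}+tu_{j-2}-u_j\quad(j\ge2).
\]
For an active user, $u_1\le1-s$, so $a_1\ge1-r\ge1-\rho$. For a passive user, $u_1=(1-r)^M\le1-r$, so $a_1\ge1-s$.

On $[-t,1]$ we have $1+\rho y\ge0$ and $\rho+y\ge0$. For an active user,
\[
\phi''(y)=2n(1+\rho y)^{n-1}+n(n-1)\rho(\rho+y)(1+\rho y)^{n-2}.
\]
Thus $\phi''$ is nonnegative and nondecreasing on $[-t,1]$, as it also is for a passive user. Since $\theta^j=(1-t)\theta^{j-1}+t\theta^{j-2}$, convexity of $\phi$ gives $a_j\ge0$ for $j\ge2$.
\end{proof}

\section{AoI Optimization in the Exact Model}\label{sec:opt}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $N\ge4$ and $C\ge1$.
\begin{enumerate}
\item[(a)] For every ergodic strategy there is a $\lambda^*\in(0,\frac1N]$ such that the ages under $r^*=\frac{\lambda^*}{1-\lambda^*}$, $s^*=1$ satisfy
\[
AoI_a^*\le_{\rm icx}AoI_a\qquad\text{and}\qquad AoI_p^*\le_{\rm icx}AoI_p .
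\]
If $N>C+4$, then $\lambda^*$ can be chosen so that both relations hold with $\le_{\rm st}$.
\item[(b)] For every integer $z\ge1$ and every $w\in[0,1]$, the exact objective $F$ has a minimizer with $s=1$ and $r=\frac\lambda{1-\lambda}$ for some $\lambda\in[0,\frac1N]$. If $w>0$, every minimizer has this form.
\end{enumerate}
\end{theorem}

The value $\lambda^*$ in (a) does not depend on the penalty. So (a) also applies when the two types of users have different penalties, and to the weighted sum of $z$-th roots of moments used in \cite{fan24}. The replacement generally changes $r$ as well as $s$. We do not claim that $s=1$ is best for each fixed $r$.

The proof moves the strategy along a path on which both ages improve. We first describe how the age changes along a smooth path of ergodic strategies. A dot denotes the derivative in the path parameter $\tau$.

\begin{lemma}\label{lem:compare}
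The derivative of $P(B>k)$ is the coefficient of $x^k$ in $\dot WG^2$. If $\theta=-t\le0$, let
\[
c(x)=\sum_{j\ge0}c_jx^j:=(1+tx)^2\dot W(x),\qquad\text{so that}\qquad \dot WG^2=\frac{cK^2}{(1+t)^2}.
\]
Then, for each integer $k\ge0$,
\begin{equation}\label{eq:test}
\frac{d}{d\tau}E[(B-k)^+]=\frac1{(1+t)^2}\sum_{j\ge0}c_jh_j,
\end{equation}
where the sequence $(h_j)$ depends on $k$ and satisfies
\begin{align}
&0<h_j\le h_{j+1}\le h_j/(1-q),\label{eq:h1}\\
&h_1-h_0\ge a_1(h_2-h_1),\label{eq:h2}\\
&h_1\ge(1-t)h_2+(t-q)h_3.\label{eq:h3}
\end{align}
\end{lemma}
\begin{proof}
We have $\sum_kP(B>k)x^k=(1-G)/(1-x)$, and Theorem~\ref{thm:gf} gives $\dot G=-(1-x)\dot WG^2$. This proves the first claim.

Next, $E[(B-k)^+]=W(1)-\sum_{i<k}P(B>i)$. The coefficients of $\dot WG^2$ are absolutely summable, with sum $\dot W(1)$. The derivative of $E[(B-k)^+]$ is therefore the sum of those with index at least $k$. This is \eqref{eq:test} with $h_j:=P(Y+j\ge k)$, where $Y$ has generating function $K^2$.

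Let $p_l:=P(Y=l)$. From $K^2=qK+K^2\sum_ia_ix^i$ we get
\begin{equation}\label{eq:p}
p_l\ge\sum_{i\ge1}a_ip_{l-i}\ge a_1p_{l-1}\qquad\text{for all integers } l.
\end{equation}
Taking $l=k-1$ gives \eqref{eq:h2}. Summing over $l\ge k-j$ gives $h_j\ge\sum_ia_ih_{j+i}$. Since $h$ is nondecreasing and $h_k=1$, this implies \eqref{eq:h1}. It also gives $h_1\ge(1-q)h_3-a_1(h_3-h_2)$, and \eqref{eq:h3} follows from $a_1\le1-t$.
\end{proof}

To use Lemma~\ref{lem:compare} we need the signs of the $c_j$. Define $\zeta$ by $\partial_\rho\phi(y)=y\zeta(y)$. For a passive user, $\zeta=\phi'/\rho$. For an active user, differentiation gives
\begin{equation}\label{eq:active}
\begin{aligned}
\phi'(y)&=(1+\rho y)^{n-1}\big(\rho^{-1}+n\rho+Ny\big),&
\zeta(y)&=(1+\rho y)^{n-1}\big(n-\rho^{-2}+(n-1)y/\rho\big),\\
\zeta(1)&=(1+\rho)^n(n\rho-1)/\rho^2,&
\zeta'(y)&=n(n-1)(1+\rho y)^{n-2}(\rho+y).
\end{aligned}
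\end{equation}
For both types of users, $\phi'$ and $\zeta$ are thus nondecreasing on $[-t,1]$.

\begin{lemma}\label{lem:coef}
Let $\theta=-t\le0$, and define the nonnegative numbers
\[
\sigma_j:=t^j|\zeta(\theta^j)-\zeta(\theta^{j-1})|,\qquad \delta_j:=t^{j-1}|\phi'(\theta^j)-\phi'(\theta^{j-1})|\qquad(j\ge1),
\]
and $d_j:=j\delta_j+(j-2)t\delta_{j-1}$ for $j\ge2$. Then
\begin{align}
(1+tx)^2\partial_\rho W&=(1+tx)\Big(\zeta(1)+\sum_{j\ge1}\sigma_jx^j\Big),\label{eq:drho}\\
(1+tx)^2\partial_\theta W&=\phi'(-t)x-\sum_{j\ge2}d_jx^j.\label{eq:dtheta}
\end{align}
Moreover, if $\kappa>0$, $\gamma:=\kappa t$ and $\gamma t<1$, then
\begin{equation}\label{eq:D}
D(\kappa):=\sum_{j\ge2}d_j\kappa^{j-1}\le\phi''(t^2)\,t(1+t)R(\gamma,t),\qquad R(\gamma,t):=\frac{\gamma(2+\gamma-\gamma t)}{(1-\gamma t)^2}.
\end{equation}
Both $R$ and $R/\gamma$ are nondecreasing in each argument.
\end{lemma}
\begin{proof}
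By \eqref{eq:W}, $\partial_\rho W=\sum_{j\ge0}\theta^j\zeta(\theta^j)x^j$ and $\partial_\theta W=\sum_{j\ge1}j\theta^{j-1}\phi'(\theta^j)x^j$. For $j\ge1$, the coefficient of $x^j$ in $(1+tx)\partial_\rho W$ is $\theta^j(\zeta(\theta^j)-\zeta(\theta^{j-1}))$. For $j\ge2$, the coefficient of $x^j$ in $(1+tx)^2\partial_\theta W$ is
\[
\theta^{j-1}\Big[j\big(\phi'(\theta^j)-\phi'(\theta^{j-1})\big)-(j-2)\big(\phi'(\theta^{j-1})-\phi'(\theta^{j-2})\big)\Big].
\]
Since $\theta^j-\theta^{j-1}=(-1)^jt^{j-1}(1+t)$, monotonicity of $\zeta$ and $\phi'$ shows that these coefficients equal $\sigma_j$ and $-d_j$.

For $j\ge2$, both $\theta^j$ and $\theta^{j-1}$ lie in $[-t,t^2]$, so $\delta_j\le\phi''(t^2)(1+t)t^{2j-2}$. Hence
\[
D(\kappa)=\sum_{j\ge2}\delta_j\kappa^{j-1}\big(j+(j-1)\gamma\big)\le\phi''(t^2)(1+t)\sum_{i\ge1}(\gamma t)^i(i+1+i\gamma).
\]
The last series equals $tR(\gamma,t)$ and has nonnegative coefficients. This proves the remaining claims.
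\end{proof}

The next lemma narrows the range of parameters. It holds for every cluster size.

\begin{lemma}\label{lem:reduce}
Let $N\ge2$. Every ergodic strategy outside the set
\[
\mathcal T:=\{0\le t\le\rho\le1/n,\ \rho>0\}
\]
can be replaced by one in $\mathcal T$ so that neither age increases in the order $\le_{\rm st}$, and $E[AoI_a]$ strictly decreases.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compare}, the age is stochastically nondecreasing along a path on which $\dot W$ or $c$ has nonnegative coefficients. We make up to three moves.

First, if $\theta>0$, then $\partial_\theta W$ has nonnegative coefficients. We lower $\theta$ to $0$ at fixed $\rho$.

Second, if $\rho>\max\{t,1/n\}$, then $\zeta(1)>0$ for both types of users, so \eqref{eq:drho} has nonnegative coefficients. We lower $\rho$ to $\max\{t,1/n\}$ at fixed $t$.

If the strategy is still outside $\mathcal T$, then $\rho=t>1/n$. Along the path $\rho=t=\tau$, the series $c$ is \eqref{eq:drho} minus \eqref{eq:dtheta}. Its only coefficient of unclear sign is
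\[
c_1=2t\zeta(1)-t\zeta(-t)-\phi'(-t).
\]
For an active user, \eqref{eq:active} gives $\phi'(-t)=-t\zeta(-t)=(1-t^2)^n/t$, so $c_1=2t\zeta(1)>0$. For a passive user, $\phi'(-t)=t\zeta(-t)$, so $c_1=2t(\zeta(1)-\zeta(-t))\ge0$. We lower $\rho=t$ to $1/n$.

In the interior of each move, the relevant series has a positive coefficient. Thus $\dot W(1)>0$, and the mean strictly decreases as the parameter is lowered.
\end{proof}

It remains to move from a point of $\mathcal T$ to the edge $t=\rho$. To help the passive users, we lower $\rho$ while raising $t$, at the relative rate
\[
\eta(t):=\begin{cases}2t,&t\le1/4,\\ 10t/3,&t>1/4.\end{cases}
\]

\begin{lemma}\label{lem:flow}
Let $N\ge4$ and $C\ge1$. At a point of $\mathcal T$, let $\dot W=\eta(t)\rho\,\partial_\rho W+\partial_\theta W$. Then, for every $k$, the sum $\sum_jc_jh_j$ in \eqref{eq:test} is nonnegative for a passive user and positive for an active user.
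\end{lemma}
\begin{proof}
Appendix~\ref{app:passive} treats passive users. Appendix~\ref{app:active} treats active users with $t\le1/4$. The case $t>1/4$ arises only for $N=4$ and is treated in Appendix~\ref{app:four}.
\end{proof}

In the range of \cite{fan23} we can keep $\rho$ fixed and obtain the stronger order.

\begin{lemma}\label{lem:st}
Let $N>C+4$. At every point of $\mathcal T$, the series $G^2\partial_\theta W$ has nonnegative coefficients for both types of users.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:st}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:reduce} we may start from $(\rho_0,t_0)\in\mathcal T$. Raise $t$ from $t_0$, and set
\[
\rho(t)=\rho_0\exp\Big(-\int_{t_0}^t\eta(v)\,dv\Big).
\]
The difference $\rho(t)-t$ is strictly decreasing and vanishes at some $r^*\in(0,\rho_0]$. Up to that point the path stays in $\mathcal T$, and $dW/dt=-(\eta\rho\,\partial_\rho W+\partial_\theta W)$. By Lemmas~\ref{lem:compare} and \ref{lem:flow}, every $E[(B-k)^+]$ is nonincreasing along the path, for both types of users. The endpoint is the strategy $(r^*,1)$ with $r^*\le1/n$, as required.

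If $N>C+4$, raise $t$ to $\rho_0$ at fixed $\rho$ instead. Lemmas~\ref{lem:compare} and \ref{lem:st} then give the order $\le_{\rm st}$.

(b) If $w=0$, the strategy $(0,1)$ attains the least possible value $F=1$. Let $w>0$, so that only ergodic strategies matter. If such a strategy is not of the stated form, then Lemma~\ref{lem:reduce} or Lemma~\ref{lem:flow} shows that the first construction in (a) strictly lowers $E[AoI_a]$. The function $x^z-x$ is nondecreasing and convex on $[1,\infty)$, so $E[AoI_a^z]$ strictly decreases too. Since $E[AoI_p^z]$ does not increase, $F$ strictly decreases.

Finally, $F(r,1)$ is continuous on $(0,1/n]$ by Theorem~\ref{thm:gf} and \eqref{eq:W}. It tends to infinity as $r\downarrow0$, because an active user has $W(1)\ge1/(r(1+r))$. Hence the minimum is attained.
\end{proof}

\section{Clusters of Two or Three Users}\label{sec:small}

The condition $N\ge4$ in Theorem~\ref{thm:main} cannot be weakened for any $z$ or $C$.

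\begin{theorem}\label{thm:small}
Let $N\in\{2,3\}$ and $w=1$. For every $C\ge1$ and every integer $z\ge1$, no strategy with $s=1$ minimizes $F$.
\end{theorem}
\begin{proof}
Only $\rho=t=r\in(0,1)$ needs to be considered. We find a feasible move that strictly lowers every $E[(B-k)^+]$ of an active user, and hence lowers $F$. The conditions used below are strict, continuous in the parameters and independent of $k$. They therefore persist along a short path.

Suppose first that $N=2$, or that $N=3$ and $t\le2/5$. We raise $\rho$ at fixed $t$. By \eqref{eq:drho} and \eqref{eq:h1}, for $\kappa\ge1/(1-q)$,
\[
\sum_jc_jh_j\le(h_0+th_1)\Big(\zeta(1)+\sum_{j\ge1}\sigma_j\kappa^j\Big).
\]
For $N=2$, $\zeta$ is the negative constant $1-\rho^{-2}$ and every $\sigma_j$ vanishes. For $N=3$, $\zeta(y)=2-\rho^{-2}+2\rho y+y^2$. At $\rho=t\le2/5$ this gives $\zeta(1)\le-2.45$ and $\sigma_j\le t^{2j-1}(1+t)^2$. Since $m\le4/27$, we may take $\kappa=10/7$, and then $\sum_j\sigma_j\kappa^j<1.5$. In both cases the bound is negative.

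Suppose now that $N=3$ and $t>2/5$. We raise $\theta$ at fixed $\rho$. By \eqref{eq:dtheta} and \eqref{eq:h1}, $\sum_jc_jh_j\le h_1(\phi'(-t)-2\delta_2)$. This is negative, because at $\rho=t$
\[
\phi'(-t)=\frac{(1-t^2)^2}{t}\le1.764,\qquad 2\delta_2=2t^2(1+t)(4-t^2+3t^3)\ge1.792.\qedhere
\]
\end{proof}

For example, when $N=2$, Theorem~\ref{thm:gf} gives
\[
E[AoI_a]=1+\frac{\rho+1/\rho}{1-\theta}+\frac1{1-\theta^2}.
\]
Its minimum is $(5+\sqrt5)/2$, attained at $r=s=(5-\sqrt5)/4\approx0.69$.

\section{Conclusion}\label{sec:conc}

Among two-state strategies shared by all active users, going idle after each transmission minimizes the exact weighted AoI moments for all weights if and only if $N\ge4$. The number of clusters and the order of the moment do not affect this threshold. For $N\ge4$, the exact problem thus reduces to a search over $\lambda\in[0,1/N]$, with the objective given by Theorem~\ref{thm:gf}. We have not determined the optimal strategy in general for $N\le3$, and we make no optimality claim among chains with more states.

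\begin{thebibliography}{9}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{yates} R. D. Yates and S. K. Kaul, ``Status updates over unreliable multiaccess channels,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{fan23} S. Fan, Y. Zhong, I-H. Hou, and C. Kam, ``Minimizing moments of AoI for both active and passive users through second-order analysis,'' arXiv:2305.05137, 2023.
\bibitem{guo} D. Guo \textit{et al.}, ``A theory of second-order wireless network optimization and its application on AoI,'' arXiv:2201.06486, 2022.
\bibitem{fan24} S. Fan, Y. Zhong, I-H. Hou, and C. Kam, ``Optimizing age of information in random access networks: A second-order approach for active/passive users,'' arXiv:2406.00491, 2024.
\bibitem{chen} Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, ``Analysis and optimization of age of information in large-scale random access networks,'' arXiv:2610.27612, 2026.
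\bibitem{zhu} Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, ``Age of information in random access channels without feedback,'' arXiv:2612.03090, 2026.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~1, 3rd ed. Wiley, 1968, ch.~XIII.
\bibitem{kaluza} T. Kaluza, ``\"Uber die Koeffizienten reziproker Potenzreihen,'' \emph{Math. Z.}, vol.~28, pp.~161--170, 1928.
\end{thebibliography}

\appendix

In Appendices~\ref{app:passive}--\ref{app:four} we have $n\ge3$ and $0\le t\le\rho\le1/n$. By Lemma~\ref{lem:coef},
\begin{equation}\label{eq:c}
c(x)=\eta\rho(1+tx)\Big(\zeta(1)+\sum_{j\ge1}\sigma_jx^j\Big)+\phi'(-t)x-\sum_{j\ge2}d_jx^j .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:flow}: passive users}\label{app:passive}

Take $\kappa=1/(1-q)$. In \eqref{eq:c} we have $\rho\zeta(1)=\phi'(1)$, and we drop the nonnegative terms containing $\sigma_j$ or $\phi'(-t)$. By \eqref{eq:h1}, $h_0+th_1\ge(1-q+t)h_1=(1+t)(1-m)h_1$. Therefore
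\[
\sum_jc_jh_j\ge h_1\big[\eta(1+t)(1-m)\phi'(1)-D(\kappa)\big].
\]
Since $m\phi'(1)=M\rho/(1+\rho)\le\phi'(t^2)$ and $\phi''$ is nondecreasing,
\[
(1-m)\phi'(1)\ge\phi'(1)-\phi'(t^2)\ge(1-t^2)\phi''(t^2).
\]
By \eqref{eq:D}, it now suffices to show that $\eta(1-t^2)\ge tR(\gamma,t)$.

This is trivial for $t=0$. For $t>0$, the bounds $M\ge4$ and $\rho\ge t$ give $q\le(1+t)^{-3}$, and so
\[
\gamma\le\frac t{1-(1+t)^{-3}}=\Big(\sum_{i=1}^3(1+t)^{-i}\Big)^{-1}.
\]
The right side increases with $t$. If $t\le1/4$, then $\gamma\le125/244<0.52$, and
\[
R(\gamma,t)\le R(0.52,1/4)<1.65<2(1-t^2).
\]
If $1/4<t\le1/3$, then $\gamma\le64/111<0.6$, and
\[
R(\gamma,t)\le R(0.6,1/3)=2.25<\tfrac{10}3(1-t^2).
\]
This proves the claim for every $C$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:flow}: active users with $t\le1/4$}\label{app:active}

For an active user, $m\le\lambda(1-\lambda)^3\le27/256$. Hence $q\le9/64<1/7$ throughout $\mathcal T$, and
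\begin{equation}\label{eq:76}
h_{j+1}\le\tfrac76h_j .
\end{equation}
Put $\beta:=n\rho\le1$. From \eqref{eq:active} and $t\le\rho$, again throughout $\mathcal T$,
\begin{equation}\label{eq:phi1}
\rho\phi'(-t)\ge(1-\rho t)^n\ge1-\beta t .
\end{equation}

Now let $t\le1/4$. Then
\[
\phi''(t^2)=n(1+\rho t^2)^{n-2}\big(2+(n-1)\rho^2+N\rho t^2\big)\le ne^{1/16}\big(2+\tfrac29+\tfrac1{12}\big)<2.5n .
\]
Since $R(7/24,1/4)<0.76$, the bound \eqref{eq:D} gives
\begin{equation}\label{eq:06}
\rho D(\kappa)\le2.5\beta\cdot\tfrac5{16}\cdot0.76\le0.6\beta\qquad\text{whenever }\kappa t\le7/24 .
\end{equation}

In \eqref{eq:c} we drop the $\sigma_j$ and use $h_0\le h_1$, together with $0\ge\rho^2\zeta(1)\ge-(1-\beta)e^\beta$ and $\eta(1+t)\le5/8$. With \eqref{eq:76}--\eqref{eq:06}, this yields
\[
\frac{\rho}{h_1}\sum_jc_jh_j\ge\eta(1+t)\rho^2\zeta(1)+\rho\phi'(-t)-\rho D(7/6)\ge1-0.85\beta-\tfrac58(1-\beta)e^\beta .
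\]
The function $(1-\beta)e^\beta$ is concave on $[0,1]$. Its tangent at $\beta=\ln2$ shows that it is at most $1.58-1.38\beta$. The right side is therefore at least $0.0125(1+\beta)>0$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:flow}: active users with $t>1/4$}\label{app:four}

Here $N=4$, $1/4<t\le\rho\le1/3$ and $\eta=10t/3$. We have
\[
\phi(y)=1+(\rho^{-1}+3\rho)y+(3+3\rho^2)y^2+(3\rho+\rho^3)y^3+\rho^2y^4 .
\]
We bound $\sum_jc_jh_j$ below by an explicit function, reduce to $\rho=t$, and check a polynomial inequality.

\emph{Step 1: the coefficients.} Put
\begin{align*}
Z&:=\rho\zeta(1)=-(1+\rho)^3(1-3\rho)/\rho=-\rho^{-1}+6\rho+8\rho^2+3\rho^3,\\
S&:=\rho\sigma_1=\rho t\big[6\rho(1+t)+(3+3\rho^2)(1-t^2)+2\rho(1+t^3)\big].
\end{align*}
By \eqref{eq:c},
\[
c_0=\eta Z\le0,\qquad c_1=\phi'(-t)+\eta(tZ+S),\qquad c_2\ge\eta tS-2\delta_2,\qquad c_j\ge-d_j\quad(j\ge3).
\]
With $y=\theta^j$ and $y'=\theta^{j-1}$,
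\begin{equation}\label{eq:delta}
\delta_j=t^{2j-2}(1+t)\big[6+6\rho^2+3(3\rho+\rho^3)(y+y')+4\rho^2(y^2+yy'+y'^2)\big].
\end{equation}
For $j\ge3$ we have $y+y'\le t^2(1-t)\le2/27$ and $y^2+yy'+y'^2\le t^4\le1/81$. The bracket is then below $6.91$, and
\begin{equation}\label{eq:tail}
\sum_{j\ge3}d_j\big(\tfrac76\big)^{j-3}\le t\delta_2+6.91\,t^4(1+t)\sum_{i\ge0}\big(\tfrac7{54}\big)^i\big(3+i+\tfrac7{18}(2+i)\big)\le t\delta_2+32t^4(1+t),
\end{equation}
because the last series equals $\frac{204}{47}+\frac{525}{2209}<4.58$.

We also need $c_1+\frac53c_0>0$. By \eqref{eq:phi1}, $t\le\rho$ and $S\ge0$,
\[
\frac{c_1+\frac53c_0}{(1+\rho)^3}\ge\frac{(1-\rho)^3}\rho-\frac{10}3\Big(\rho+\frac53\Big)(1-3\rho)=\frac1\rho+\frac{49}3\rho+9\rho^2-\frac{77}9\ge8+\frac9{16}-\frac{77}9>0 .
\]

\emph{Step 2: the sequence $h$.} Scale $h$ so that $h_2=1$, and put $\xi:=h_3$. By \eqref{eq:76}, $\xi\in[1,7/6]$. Since $a_1\ge1-\rho\ge2/3$, \eqref{eq:h2} gives $h_0\le\frac53h_1-\frac23$. By \eqref{eq:h3},
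\[
h_1\ge1-t+\big(t-\tfrac{27}{256}(1+t)\big)\xi\ge\Lambda:=0.859+0.168(\xi-1).
\]
The second inequality is affine in each of $t$ and $\xi$, and it holds at the four corners $t\in\{\frac14,\frac13\}$, $\xi\in\{1,\frac76\}$. The signs found in Step 1 now give
\[
c_0h_0+c_1h_1\ge\big(c_1+\tfrac53c_0\big)\Lambda-\tfrac23c_0 .
\]
Together with \eqref{eq:76} and \eqref{eq:tail}, this shows that $\sum_jc_jh_j\ge T(\rho)$, where
\[
T(\rho):=\Lambda\phi'(-t)+\eta\big(\Lambda(t+\tfrac53)-\tfrac23\big)Z+\eta(\Lambda+t)S-(2+\xi t)\delta_2-32\xi t^4(1+t).
\]

\emph{Step 3: reduction to $\rho=t$.} Fix $t$ and $\xi$. For $\rho\in[t,1/3]$,
\begin{gather*}
\partial_\rho\phi'(-t)=-\rho^{-2}+3-12\rho t+9(1+\rho^2)t^2-8\rho t^3\ge-\rho^{-2},\\
\partial_\rho Z\ge\rho^{-2}+10,\qquad \partial_\rho S\ge0,\qquad \partial_\rho\delta_2\le t^2(1+t)(12\rho+8\rho t^2)<0.64 .
\end{gather*}
The coefficient of $Z$ in $T$ is at least $0.81$. Also $\Lambda\le0.887$, $2+\xi t<2.4$ and $\rho^{-2}\le16$. Hence
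\[
T'(\rho)\ge8.1-0.077\cdot16-2.4\cdot0.64>0,
\]
and it suffices to prove $T(t)>0$.

\emph{Step 4: the polynomial inequality.} At $\rho=t$ we have $\phi'(-t)=(1-t^2)^3/t$ and $S=t^2(1+t)^3(3-t)$. By \eqref{eq:delta},
\[
\delta_2=t^2(1+t)\big[6-3t^2(1-3t)+t^4(1-t+4t^2)\big]\le6.02\,t^2(1+t).
\]
Therefore $9tT(t)/(1+t)\ge Q_\xi(t)$, where
\begin{align*}
Q_\xi(t):={}&(1+t)^2\Big[9\Lambda(1-t)^3-30t(1-3t)\big(\Lambda(t+\tfrac53)-\tfrac23\big)+30(\Lambda+t)t^4(3-t)\Big]\\
&-54.18(2+\xi t)t^3-288\xi t^5 .
\end{align*}
This is affine in $\xi$, so only $\xi=1$ and $\xi=7/6$ need checking. Expanding, with exact coefficients,
\begin{align*}
Q_1&=7.731-30.681t-18.282t^2+47.622t^3+228.561t^4+0.429t^5+175.77t^6+4.23t^7-30t^8,\\
Q_{7/6}&=7.983-32.333t-18.226t^2+55.966t^3+230.703t^4-41.103t^5+176.61t^6+3.39t^7-30t^8 .
\end{align*}
On $[1/4,1/3]$, the terms of degree at least six together contribute positively to the second derivative. Thus both polynomials satisfy
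\[
Q''\ge-37+282t+2736t^2-824t^3\ge180
\]
on this interval. At $t=0.3$,
\[
Q_1=0.1465\ldots,\qquad Q_1'=-1.558\ldots,\qquad Q_{7/6}=0.0501\ldots,\qquad Q_{7/6}'=-2.366\ldots
\]
By Taylor's theorem, both are at least $0.05-2.4^2/360>0$ on $[1/4,1/3]$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:st}}\label{app:st}

Here $n\ge5$ and $t\le\rho\le1/n$. If $t=0$, then $\partial_\theta W=\phi'(0)x$ and the claim is clear. Let $t>0$. The bounds below show that $a_1>0$. By \eqref{eq:dtheta} and \eqref{eq:p}, the coefficient of $x^l$ in $(1+t)^2G^2\partial_\theta W$ is
\[
\phi'(-t)p_{l-1}-\sum_{j\ge2}d_jp_{l-j}\ge p_{l-1}\big(\phi'(-t)-D(1/a_1)\big).
\]
It suffices to show that $D(1/a_1)\le\phi'(-t)$.

For an active user, $a_1\ge4/5$, so $t/a_1\le1/4$. Then \eqref{eq:06} and \eqref{eq:phi1} give $\rho D(1/a_1)\le0.6<\rho\phi'(-t)$.

For a passive user, put $L:=M-1$. The hypothesis gives $5\le L\le n^2-3n-5$. Since $r\ge t$,
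\[
a_1=1-t-(1-r)^M\ge(1-t)\big(1-(1-t)^L\big)\ge(1-t)\frac{Lt}{1+Lt}.
\]
Thus
\[
\gamma=\frac t{a_1}\le\frac{t+1/L}{1-t}\le\frac{L+n}{L(n-1)}\le\frac12 .
\]
As $t\le1/5$, it follows that $R(\gamma,t)\le3\gamma$. Moreover,
\[
\frac{\phi''(t^2)}{\phi'(-t)}\le L\rho\Big(\frac{1+\rho t^2}{1-\rho t}\Big)^L\le\frac Ln\exp\Big(\frac L{n(n-1)}\Big).
\]
By \eqref{eq:D},
\[
\frac{D(1/a_1)}{\phi'(-t)}\le\frac{3(L+n)(n+1)}{n^3(n-1)}\exp\Big(\frac L{n(n-1)}\Big).
\]
If $n=5$, then $L=5$ and the right side is $0.36e^{1/4}<1$. If $n\ge6$, we use $(L+n)(n+1)\le n^2(n-1)$ and $L\le(n-1)(n-2)$. The right side is then at most $\frac3ne^{1-2/n}\le\frac12e^{2/3}<1$. \hfill$\Box$

\end{document}
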